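\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rt}{r^{\mathrm{tube}}_N}
\newcommand{\re}{r^{\mathrm{end}}_N}

\title{A Square-Root Law for the Asymptotic Radius of Error Balls\\
in One-Sided Lipschitz Sampled Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how tightly a deterministic method can enclose a trajectory of a
sampled switched system from $N$ evaluations of its vector fields, as
$N\to\infty$. The fields have Lipschitz constant $L$, {\em one-sided
Lipschitz} constant $\lambda$ and speed at most $M$. The sampling period is
$\tau$, the horizon is $T=k\tau$, and we write $h=T/N$ and
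$\omega=|\lambda|+1/T$. In every dimension $n\ge3$, if $-1/\tau\le\lambda\le0$
and $L\ge64\omega$, the best worst-case radius is of order
$Mh\sqrt{\min(L,1/\tau)/\omega}$, whereas Euler's method gives $MhL/\omega$.
We obtain the exact constant in two limits. One of them is $L\to\infty$ in
unrestricted dimension, where for $\lambda=0$ the best radius is asymptotic to
$Mh\sqrt{k/8}$. The lower bounds use two modes. The upper bounds come from a
closed-form error radius for a midpoint scheme with one evaluation per step.
\end{abstract}

\section{Introduction}

Symbolic control synthesis needs guaranteed enclosures of trajectories.
Le Co\"ent, De Vuyst, Chamoin and Fribourg \cite{LDCF} obtain them for {\em
sampled switched systems} by placing balls around the Euler polygon. Their
method uses only point values of the vector fields and three constants: a
Lipschitz constant $L$, a {\em one-sided Lipschitz} (OSL) constant $\lambda$,
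and $C=LM$, where $M$ bounds the speed. When $\lambda<0$ and the step $h$ is
small, the radius of their balls settles near $LMh/(\sqrt3\,|\lambda|)$.

We ask how small the radius can be for {\em any} deterministic method with the
same kind of information. The order in $h$ cannot be improved without further
smoothness \cite{Kac}. The question is therefore the coefficient of $h$, which
fixes the number of evaluations needed to meet a given safety margin.

Consider $k$ sampling periods of length $\tau$ and a budget of $N$
evaluations. Put $T=k\tau$, $h=T/N$ and $\omega=|\lambda|+1/T$. The following
results concern the leading term of the best worst-case radius as $N\to\infty$;
all other limits are taken afterwards.
\begin{itemize}
\item In every dimension $n\ge3$, if $-1/\tau\le\lambda\le0$ and
$L\ge64\omega$, the best radius valid at all sampling instants is, up to
absolute constants,
\[
Mh\,\sqrt{\frac{\min(L,1/\tau)}{|\lambda|+1/T}} .
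\]
When $L\tau\to0$, $|\lambda|/L\to0$ and $|\lambda|T\to\infty$, it is asymptotic
to $Mh\sqrt{L/(12|\lambda|)}$ (Corollary~\ref{cor:law}). In this limit the
radius of \cite{LDCF} can be divided by $2\sqrt{L/|\lambda|}$, and by no more.
\item For $\lambda\tau\le1/2$ and every $k$, we find the exact constant at the
final time in unrestricted dimension, as $L\to\infty$
(Theorem~\ref{th:exact}). It is finite. For $\lambda=0$ the radius is
$Mh\sqrt{k/8}$, where the Euler error can be $LMhT/2$.
\end{itemize}

The reason is that, for an OSL field, a first-order error can be hidden between
evaluation points only while the rescaled speed $e^{-\lambda t}\|\dot x\|$
decreases. This speed can be used up only once per period, and each switching
may restore it. The contributions of the periods then add in squares. We prove
this for an explicit midpoint scheme (Theorem~\ref{th:upper}), and we construct
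systems on which no method avoids these contributions.

{\bf Plan.}
Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:upper} defines the
problem and proves the upper bounds. Section~\ref{sec:lower} proves the lower
bounds. Section~\ref{sec:appl} draws consequences for synthesis,
Section~\ref{sec:comp} compares the radii, and Section~\ref{sec:fr} lists what
remains open.

\section{Related work}\label{sec:rw}

The radius of \cite{LDCF} is reused in later synthesis methods
\cite{LF1,LF2}. The classical logarithmic-norm estimate of Dahlquist and
Lozinskii \cite[Section I.10]{HNW} improves its long-time value to
$LMh/(2|\lambda|)$, with the same dependence on $L/|\lambda|$. The Euler and
Taylor tubes of Zhang and Yap \cite{ZY1,ZY2} combine logarithmic norms with
bounds on derivatives.

Kacewicz \cite{Kac} showed that the optimal error is of order $1/N$ for fields
with one bounded derivative. That result does not identify the dependence on
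$L$, $\lambda$, $T$ or the switchings. Like it, our lower bounds rest on two
systems that agree at all evaluation points. The minimax bounds of Liu et al.\
\cite{LTSM} address another problem, the estimation of a reachable set from
sampled trajectories.

The closest precedents for our upper bound are those of Rulla \cite{Rul} and of
Nochetto, Savar\'e and Verdi \cite{NSV}. They obtain first-order estimates for
backward Euler without a Lipschitz constant, and \cite{NSV} expresses the error
through dissipation. These estimates require subgradient or angle-bounded
operators, which excludes undamped rotations. Ours holds for all Lipschitz OSL
fields, at the price of a higher-order remainder that depends on $L$.

Several of our tools are borrowed. The predictor reuses the previous evaluation,
as in Popov's method \cite{Pop}. The quadratic correction in the proof of
Theorem~\ref{th:upper} resembles the Crank--Nicolson reconstruction of
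\cite{AMN}. The proof of Theorem~\ref{th:three} uses a Hopf--Lax type formula.
That of Theorem~\ref{th:exact} uses a direction orthogonal to all queries
\cite{NY}, the monotone field of a saddle function \cite{Roc}, and the gap
between chords and tangents of a convex function \cite{Rot}. We know of no
earlier statement of the square-root law or of its constants.

\section{Error balls under OSL conditions}\label{sec:upper}

\subsection{Enclosure of switched trajectories}

Let $U$ be a finite set of modes, with fields $f_j:\R^n\to\R^n$ for $j\in U$.
A {\em pattern} $\pi\in U^k$ applies the mode $\pi(i)$ during the $i$-th {\em
period} $[(i-1)\tau,i\tau]$. The resulting continuous trajectory from $x^0$ is
$\phi_\pi(t;x^0)$, for $0\le t\le T=k\tau$. Norms are Euclidean, and $B(x,r)$
is a closed ball. An {\em instance} consists of the fields, a pattern of length
$k$, an initial ball $B(\tilde x^0,\delta)$ and a compact convex set $S$ such
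that, for all $j\in U$ and $x,y\in\R^n$:
\begin{itemize}
\item[(H0)] $\|f_j(y)-f_j(x)\|\le L\|y-x\|$;
\item[(H1)] $\langle f_j(y)-f_j(x),y-x\rangle\le\lambda\|y-x\|^2$, where
$|\lambda|\le L$;
\item[(H2)] $\|f_j\|\le M$ on $S$, and $S$ contains $\phi_\pi(t;x^0)$ for all
$t\le T$ and $x^0\in B(\tilde x^0,\delta)$.
\end{itemize}
In \cite{LDCF}, (H0) and (H1) are required only on compact sets. Requiring them
everywhere makes the lower bounds stronger.

A {\em method with budget $N$} is a deterministic procedure that knows $n$,
$L$, $\lambda$, $M$, $\tau$, $\pi$, $S$ and the initial ball. It makes at most
$N$ {\em queries}, each returning one value $f_j(q)$. The mode $j$ and the
point $q\in\R^n$ may depend on earlier answers. It then outputs centers
$c_1,\dots,c_k$.

\begin{definition}\label{def:minimax}
For given $n,L,\lambda,M,\tau,k,\delta$, the best radius at all sampling
instants is
\[
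\rt=\inf_{\text{methods}}\ \sup_{\text{instances}}\
\sup_{x^0\in B(\tilde x^0,\delta)}\ \max_{1\le i\le k}
\|\phi_\pi(i\tau;x^0)-c_i\| .
\]
The best final radius $\re$ is defined likewise, with $i=k$ only.
\end{definition}

\subsection{Midpoint approximate solutions}

Fix a mode with field $f$ and a step $h=\tau/m$. Starting from
$\tilde x_0=\tilde x^0$ and $g_{-1}=f(\tilde x^0)$, let
\begin{equation}\label{eq:scheme}
q_l=\tilde x_l+\tfrac h2\,g_{l-1},\qquad g_l=f(q_l),\qquad
\tilde x_{l+1}=\tilde x_l+h\,g_l\qquad(0\le l<m).
\end{equation}
This takes $m+1$ evaluations. Let $\tilde x(t)$ be the polygon with
$\tilde x(lh)=\tilde x_l$.

\begin{definition}\label{def:rho}
Let $\Lambda=\max(1,e^{\lambda\tau})$ and
$\gamma(t)=\min\{\frac18,\frac{(L+\lambda)t}{6}\}$. Given $\delta,\bar M\ge0$,
put
\[
\rho(t)=\Big(e^{2\lambda t}\big(\delta^2+\gamma(t)M^2h^2\big)
+9\Lambda^3L^2\bar M h^2\,t\,\big(\delta+(1+L\tau)\bar Mh\big)\Big)^{1/2}.
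\]
\end{definition}

\begin{theorem}\label{th:upper}
Let $f$ satisfy (H0--H1), and let $Lh\le1/2$. Let $x$ solve $\dot x=f(x)$ with
$\|x(0)-\tilde x^0\|\le\delta$ and $\|f(x(0))\|\le M$. Let $\bar M$ bound
$\|\dot x\|$ on $[0,\tau]$ and all the $\|g_l\|$. Then
$x(t)\in B(\tilde x(t),\rho(t))$ for $t=0,h,\dots,\tau$.
\end{theorem}

\begin{proof}
Let $z=x-\tilde x$. On the step $[lh,(l+1)h]$ write $q=q_l$, $g=g_l$ and
\[
u=t-(l+\tfrac12)h,\qquad K=\tfrac{h^2}{4}-u^2,\qquad
p=\tfrac h2(g_l-g_{l-1}),
\]
so that $\tilde x(t)-q=ug+p$. We have $q_0-\tilde x^0=\frac h2g_{-1}$ and
$q_l-q_{l-1}=\frac h2(3g_{l-1}-g_{l-2})$ for $l\ge1$. Hence
$\|g_l-g_{l-1}\|\le2L\bar Mh$, which gives $\|p\|\le L\bar Mh^2$ and
$\|\tilde x(t)-q\|\le\bar Mh$. By (H0--H1),
\begin{equation}\label{eq:crude}
\tfrac{d}{dt}\|z\|\le\lambda\|z\|+\|f(\tilde x)-f(q)\|
\le\lambda\|z\|+L\bar Mh
\end{equation}
almost everywhere. Thus both $\|z\|$ and $\|x-q\|$ are at most
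$W=\Lambda(\delta+(1+L\tau)\bar Mh)$.

The velocity $\dot x$ is Lipschitz, with $\|\ddot x\|\le L\|\dot x\|$ almost
everywhere. Define the {\em dissipation}
\[
D=\lambda\|\dot x\|^2-\langle\ddot x,\dot x\rangle .
\]
Applying (H1) to two nearby points of the trajectory gives $D\ge0$. Moreover
$D\le(L+\lambda)\|\dot x\|^2$ and
$\frac{d}{dt}(e^{-2\lambda t}\|\dot x\|^2)=-2e^{-2\lambda t}D$. Therefore
\begin{equation}\label{eq:diss}
\int_0^\tau e^{-2\lambda t}D\,dt\le\frac{M^2}{2},\qquad
e^{-2\lambda t}D\le(L+\lambda)M^2 .
\end{equation}

Let $P=f(x)-f(q)-\lambda(x-q)$ and $Q=P-\lambda z$. Then
$\dot z=P+\lambda(x-q)$ and $x-q=z+ug+p$, while (H1) says that
$\langle P,x-q\rangle\le0$. It follows that
\[
\tfrac{d}{dt}\|z\|^2=2\langle P,z\rangle+2\lambda\langle x-q,z\rangle
\le2\lambda\|z\|^2-2\langle Q,ug+p\rangle .
\]
Now set $E=\|z\|^2-K\langle Q,g\rangle$. Since $K$ vanishes at grid times, $E$
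is continuous and equals $\|z\|^2$ there. Since $\dot K=-2u$,
\[
\dot E\le2\lambda\|z\|^2-2\langle Q,p\rangle-K\langle\dot Q,g\rangle .
\]
From $\dot P=\ddot x-\lambda\dot x$ and $g=\dot x-\dot z$ we get
$-\langle\dot Q,g\rangle=D+\langle\dot P+\lambda g,\dot z\rangle$. Thus
\[
\dot E\le2\lambda E+KD+\Big[2\lambda K\langle Q,g\rangle-2\langle Q,p\rangle
+K\langle\dot P+\lambda g,\dot z\rangle\Big].
\]
We have $\|Q\|\le3LW$, $\|\dot z\|\le LW$ and
$\|\dot P+\lambda g\|\le3L\bar M$. The bracket is therefore at most
$(\frac32+6+\frac34)L^2\bar Mh^2W$. At a grid time $t$ we obtain
\[
\|z(t)\|^2\le e^{2\lambda t}\Big(\delta^2+\int_0^te^{-2\lambda s}KD\,ds\Big)
+9\Lambda^2L^2\bar Mh^2Wt .
\]
The function $K\ge0$ has maximum $h^2/4$ and mean $h^2/6$ on each step. By
\eqref{eq:diss}, the integral is at most $\gamma(t)M^2h^2$.
\end{proof}

\begin{remark}\label{rem:use}
The proof uses (H0--H1) only on the trajectory, the polygon and the points
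$q_l$. If these lie in $S$, one can take $\bar M=M$. In all cases one can take
$\bar M=e^{2L\tau}(M+L\delta)$, since $\|g_{-1}\|\le M+L\delta$ and each step
multiplies $\max_{l'\le l}\|g_{l'}\|$ by at most $1+2Lh$. By \eqref{eq:crude},
the radius $\max(1,e^{\lambda h})(\rho(lh)+L\bar Mh^2)$ is valid throughout the
step $[lh,(l+1)h]$.
\end{remark}

For $d\ge0$, define
\begin{equation}\label{eq:Gamma}
\Gamma(d)=\Bigg(d^2e^{2\lambda T}+\frac{M^2\tau^2}{8}
\Big(\sum_{i=1}^ke^{2\lambda i\tau/3}\Big)^3\Bigg)^{1/2}.
\end{equation}

\begin{corollary}\label{cor:upper}
Fix $L,\lambda,M,\tau,k$. The following bounds hold uniformly in $n$.
\begin{enumerate}
\item If $\delta=d/N$, then $\limsup_{N\to\infty}N\re\le\Gamma(d)$.
\item If $\delta=0$, $\lambda\le0$ and $\omega=|\lambda|+1/T$, then
\[
\limsup_{N\to\infty}\frac NT\,\rt\le
M\sqrt{\frac{\min\{L/6,\ 1/(8\tau)\}}{\max\{\omega,\ 2|\lambda|\}}}.
\]
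\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\alpha_i>0$ with sum $1$, and use $\lfloor\alpha_iN\rfloor-1$ steps in
period $i$. Apply Theorem~\ref{th:upper} to one trajectory, period after
period, with the general $\bar M$ of Remark~\ref{rem:use}. The successive radii
satisfy $\delta_i=O(1/N)$ and
\[
\delta_i^2=e^{2\lambda\tau}\Big(\delta_{i-1}^2
+\frac{\gamma(\tau)M^2\tau^2}{\alpha_i^2N^2}\Big)+O(N^{-3}).
\]
For item 1, take $\alpha_i$ proportional to $e^{2\lambda(k-i+1)\tau/3}$ and use
$\gamma\le1/8$. For item 2, take $\alpha_i=1/k$. Then
$\tau\sum_{i=1}^ke^{2\lambda i\tau}\le\int_0^Te^{2\lambda t}dt$. This integral
is at most $1/(2|\lambda|)$, and at most
$\int_0^T(1+|\lambda|t)^{-2}dt=1/\omega$.
\end{proof}

\section{Lower bounds for all methods}\label{sec:lower}

In this section the constants in $O(\cdot)$ may depend on the fixed parameters,
but not on $N$, on $n$ or on the method. We use the standard fact that a
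locally Lipschitz field has Lipschitz constant $L$ (resp.\ OSL constant
$\lambda$) if its Jacobian $J$ satisfies $\|J\|\le L$ (resp.\
$\langle Jv,v\rangle\le\lambda\|v\|^2$ for all $v$) almost everywhere.

\subsection{A two-mode shuttle}

Fix $\lambda'<\lambda$, $0<M'<M$ and $\eta\in(0,1)$ with
$2\lambda'\tau\le\eta$. For $0\le t\le\tau$, let
\[
v(t)=M'e^{\lambda't}\sqrt{1-\eta t/\tau},\qquad X(t)=\int_0^tv,\qquad
\ell=X(\tau).
\]
The speed $v$ is positive and nonincreasing. Define $V$ on $[0,\ell]$ by
$V(X(t))=v(t)$, and extend it affinely to a $C^1$ function on $\R$. Let
$a=\lambda'-V'$. Then $a(X(t))=\eta/(2(\tau-\eta t))$, so
\begin{equation}\label{eq:profile}
\frac{\eta}{2\tau}\le a\le a_*:=\frac{\eta}{2\tau(1-\eta)},\qquad
a(X(t))\,v(t)^2=\frac{\eta M'^2}{2\tau}\,e^{2\lambda't}.
\end{equation}

Write the state as $(\xi,w,\mathbf z)\in\R\times\R\times\R^{n-2}$. We use the
pattern $1\cdot2\cdot1\cdot2\cdots$ and the center $\tilde x^0=0$. Put $s=\xi$
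in mode 1 and $s=\ell-\xi$ in mode 2. In these isometric coordinates, both
modes of the {\em shuttle} are
\[
\dot s=V(s),\qquad\dot w=\kappa+\lambda'w,\qquad
\dot{\mathbf z}=\lambda'\mathbf z .
\]
Its trajectory from $0$ is the {\em reference trajectory}. Along it, $s$ runs
from $0$ to $\ell$ in every period, and $w$ increases strictly. It stays in the
rectangle $\Pi=[0,\ell]\times[0,w(T)]\times\{0\}$. We fix $\kappa>0$ so small
that both fields have norm at most some $M''<M$ on $\Pi$.

The coordinate $w$ is a clock, which prevents a query from serving several
periods. Choose Lipschitz functions $\chi_1,\dots,\chi_k:\R\to[0,1]$ such that
$\chi_i=1$ on $w([(i-1)\tau,i\tau])$, and such that the supports are disjoint
for distinct indices of the same parity. A query of mode $j$ at
$(\xi,w,\mathbf z)$ is {\em charged} to period $i$ if $i\equiv j\pmod2$ and
$\chi_i(w)>0$. Each query is charged at most once.

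Given a unit vector $\mathbf u\in\R^{n-2}$, write
$\mathbf z=z\mathbf u+\mathbf z^\perp$. Given planar fields $F_0,\dots,F_k$ in
the variables $(s,z)$, define mode $j$ of the {\em perturbed shuttle} by
\begin{equation}\label{eq:glue}
(\dot s,\dot z)=F_0+\sum_{i\equiv j\ (2)}\chi_i(w)(F_i-F_0),\qquad
\dot w=\kappa+\lambda'w,\qquad\dot{\mathbf z}^\perp=\lambda'\mathbf z^\perp .
\end{equation}
A trajectory that starts with $w=0$ follows $F_i$ during period $i$.

\begin{lemma}\label{lem:glue}
Fix $d\ge0$ and $|\lambda'|\le L_0<L$. Suppose that $F_0,\dots,F_k$ have
Lipschitz constant $L_0$ and OSL constant $\lambda'+O(1/N)$, that
$F_0(s,0)=(V(s),0)$, and that $\sup\|F_i-F_0\|=O(1/N)$. Let $S$ be the closed
neighborhood of $\Pi$ of radius $(M-M'')/(2L)$. For large $N$, the system
\eqref{eq:glue} with initial ball $B(0,d/N)$ satisfies (H0--H2). Its
trajectories from this ball stay within $O(1/N)$ of the reference trajectory.
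\end{lemma}

\begin{proof}
For fixed $w$, the planar field in \eqref{eq:glue} is a convex combination of
$F_0$ and at most one other $F_i$. Its dependence on $w$ is $O(1/N)$-Lipschitz.
So the full field has constants $L_0+O(1/N)\le L$ and
$\lambda'+O(1/N)\le\lambda$. On $\Pi$ it differs from the shuttle by $O(1/N)$.
Hence its norm on $S$ is at most $(M+M'')/2+O(1/N)\le M$. Gronwall's inequality
gives the last assertion, so the trajectories stay in $S$.
\end{proof}

\subsection{The square-root law in dimension three}

\begin{theorem}\label{th:three}
Let $n\ge3$, $\delta=0$, $\lambda\le0$ and $\omega=|\lambda|+1/T$. Suppose that
$\varepsilon:=(\omega/L)^{1/3}<1/3$. Then
\[
\liminf_{N\to\infty}\frac NT\,\rt\ \ge\
(1-3\varepsilon)\,e^{2\lambda\tau}\,M\sqrt{\frac{L}{12\,\omega\,(1+2L\tau)}} .
\]
\end{theorem}

\begin{proof}
Take $\lambda'=-\mu$, where $\mu>|\lambda|$ and
$\omega':=\mu+1/T\le\frac43\omega$. Let $b=\varepsilon L$, and choose $\eta$ so
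that $a_*=(1-3\varepsilon)L$. Then $L_0:=\mu+a_*+2b<L$. Fix any $\mathbf u$.

Let $c>\liminf N\rt$. For arbitrarily large $N$, some method guarantees the
radius $r=c/N$ at all sampling instants. Put
\[
Z=2re^{\mu\tau},\qquad\theta=\tfrac32\omega'Z,\qquad\psi_0(z)=-b(z-\bar z),
\]
where $\bar z$ is the point of $[-Z,Z]$ nearest to $z$. Let
$F_0=(V(s),-\mu z+\psi_0(z))$, and run the method on \eqref{eq:glue} with all
$F_i=F_0$. Let $(s_l,z_l)$, $l\in I_i$, be the queries charged to period $i$.

{\em Two systems with the same answers.}
Let $A(s)=\int_0^s\sqrt a$ and
\[
H(\alpha,y)=\max_{p^2\le b}\,(2p\alpha-p^2y).
\]
The function $H$ is nonnegative, and it is nonincreasing and $b$-Lipschitz in
$y$. For $y\le0$ it equals $2\sqrt b\,|\alpha|-by$. For $y>0$ it is at least
$\min(\alpha^2/y,by)$, as one sees by taking $p=\alpha/y$ or $p=\pm\sqrt b$.
Define $F_i=(V(s),-\mu z+\psi_i(s,z))$, where
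\[
\psi_i(s,z)=\min\Big\{\psi_0(z)+\theta,\ \
\min_{l\in I_i}\big[\psi_0(z_l)+H(A(s)-A(s_l),z-z_l)\big]\Big\}.
\]
Since $\psi_0(z)-\psi_0(z_l)\le b(z_l-z)_+\le H(\alpha,z-z_l)$, we have
$\psi_0\le\psi_i\le\psi_0+\theta$. Since $H(0,0)=0$, we have $\psi_i=\psi_0$ at
the queries charged to period $i$.

Almost everywhere, $\nabla\psi_i$ is $(0,0)$, $(0,-b)$, or $(2p\sqrt a,-p^2)$
for some $p^2\le b$. The Jacobian of $F_i$ is $-\mu I+J$ with
\[
J=\begin{pmatrix}-a&0\\ \partial_s\psi_i&\partial_z\psi_i\end{pmatrix}.
\]
In the first two cases $J$ is diagonal and nonpositive. In the third,
$\langle Jv,v\rangle=-(\sqrt a\,v_1-pv_2)^2\le0$. In all cases
$\|J\|\le(a_*^2+4a_*b+b^2)^{1/2}\le a_*+2b$. So Lemma~\ref{lem:glue} applies,
and the resulting instance gives the same answers to all the queries.

For the second instance, carry out the construction with the points
$(s_l,-z_l)$ and reflect the result in $z$. As $\psi_0$ is odd, the answers are
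again the same. The two trajectories from $0$ have the reference values of $s$
and $w$. Call their $z$-coordinates $z^+(t)$ and $-z^-(t)$. The method returns
the same centers for both, so
\begin{equation}\label{eq:width}
z^+(i\tau)+z^-(i\tau)\le2r\qquad(1\le i\le k).
\end{equation}

{\em Growth during one period.}
We have $\psi_i\ge0$ for $z\le Z$. Hence $z^\pm\ge0$, and
$e^{\mu t}\min(z^\pm(t),Z)$ is nondecreasing. For $(i-1)\tau<t\le i\tau$, this
and \eqref{eq:width} give
$\min(z^\pm(t),Z)\le e^{\mu(i\tau-t)}z^\pm(i\tau)<Z$. Thus, throughout period
$i$,
\[
0\le z^\pm(t)\le Z_i^\pm:=e^{\mu\tau}z^\pm(i\tau),\qquad Z_i^++Z_i^-\le Z .
\]
For $l\in I_i$, put $y_l^\pm=\max(Z_i^\pm\mp\bar z_l,\ \theta/b)$. For
$0\le z\le Z_i^+$,
\[
\psi_0(z_l)+H(\alpha,z-z_l)\ge H(\alpha,z-\bar z_l)\ge H(\alpha,y_l^+)
\ge\min(\alpha^2/y_l^+,\theta).
\]
Here the first inequality follows from the Lipschitz bound on $H$ if $z_l<-Z$,
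and it is an equality otherwise. Along the first trajectory we therefore have
\[
\psi_i\ge\theta-\sum_{l\in I_i}
\Big(\theta-\frac{(A(s)-A(s_l))^2}{y_l^+}\Big)_+ .
\]
By \eqref{eq:profile}, $A(s)$ increases at rate
$\sqrt a\,v\ge\nu:=M'e^{-\mu\tau}\sqrt{\eta/(2\tau)}$. Also
$\int_\R(\theta-\alpha^2/y)_+\,d\alpha=\frac43\theta^{3/2}\sqrt y$. We
integrate $\dot z^++\mu z^+=\psi_i\ge0$ over the period, and argue in the same
way for $z^-$:
\begin{equation}\label{eq:gain}
e^{\mu\tau}z^\pm(i\tau)-z^\pm((i-1)\tau)\ \ge\
\theta\tau-\frac{4\theta^{3/2}}{3\nu}\sum_{l\in I_i}\sqrt{y_l^\pm}.
\end{equation}

{\em Summation.}
We have $\theta/b\le2\varepsilon^2Z$ and $y_l^\pm\le2Z$. Either one of
$y_l^\pm$ equals $\theta/b$, or $y_l^++y_l^-\le Z$. In both cases
\[
\sqrt{y_l^+}+\sqrt{y_l^-}\le(1+\varepsilon)\sqrt{2Z}.
\]
Sum \eqref{eq:gain} over both signs and all periods. By \eqref{eq:width}, the
left side is at most $Z(1+(k-1)(1-e^{-\mu\tau}))\le Z\omega'T$. Since
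$\sum_i|I_i|\le N$,
\[
Z\omega'T\ \ge\ 3Z\omega'T
-\frac{2\sqrt3\,(1+\varepsilon)\,\omega'^{3/2}Z^2N}{\nu}.
\]
As $NZ=2ce^{\mu\tau}$, this gives
\[
\frac cT\ \ge\ \frac{\nu e^{-\mu\tau}}{(1+\varepsilon)\sqrt{12\omega'}} .
\]
Finally,
$\frac{\eta}{2\tau}=\frac{a_*}{1+2a_*\tau}\ge\frac{(1-3\varepsilon)L}{1+2L\tau}$
and $\sqrt{1-3\varepsilon}/(1+\varepsilon)\ge1-3\varepsilon$. Let $M'\to M$ and
$\mu\to|\lambda|$.
\end{proof}

\begin{corollary}\label{cor:law}
Let $n\ge3$, $\delta=0$ and $\lambda\le0$. Consider the lower and upper limits
of $\frac NT\rt$ as $N\to\infty$.
\begin{enumerate}
\item If $|\lambda|\tau\le1$ and $L\ge64\omega$, both are within absolute
constant factors of $M\sqrt{\min(L,1/\tau)/\omega}$.
\item If $L\tau\to0$, $|\lambda|/L\to0$ and $|\lambda|T\to\infty$, both are
$(1+o(1))\,M\sqrt{L/(12|\lambda|)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound of Corollary~\ref{cor:upper} is at most
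$\sqrt5\,e^{2|\lambda|\tau}/(1-3\varepsilon)$ times the lower bound of
Theorem~\ref{th:three}. In item 1 we have $\varepsilon\le1/4$. In item 2,
$\varepsilon$ and $|\lambda|\tau$ tend to $0$ and $\omega/|\lambda|\to1$, so
both bounds have the stated form.
\end{proof}

\subsection{The exact constant for large $L$}

The previous construction leaves the motion along the shuttle unchanged. To
reach the constant $1/8$ of Theorem~\ref{th:upper}, we also move the loss of
speed close to the query points.

\begin{theorem}\label{th:exact}
Fix $M,\tau,k$, $d\ge0$ and $\lambda\le1/(2\tau)$, and let $\delta=d/N$. For
every $c<\Gamma(d)$ and every sufficiently large $L$, there is $N_0$ such that
\[
\re\ge c/N\qquad\text{for all }N\ge N_0\text{ and }n\ge N+3 .
\]
Together with Corollary~\ref{cor:upper}, this gives
\[
\lim_{L\to\infty}\liminf_{N\to\infty}\,N\sup_n\re
=\lim_{L\to\infty}\limsup_{N\to\infty}\,N\sup_n\re=\Gamma(d).
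\]
\end{theorem}

\begin{proof}
Fix $\lambda',M',\eta$ as above and $\varepsilon\in(0,1)$. The constant $L_0$
obtained below depends only on these and on $\tau,k,d$. We may therefore fix
$L>L_0$ and the set $S$ of Lemma~\ref{lem:glue} in advance.

Run a method on the unperturbed shuttle. As $n-2>N$, there is a unit vector
$\mathbf u$ orthogonal to the $\mathbf z$-parts of all the queries. Every query
then has $z=0$. For each period $i$, cut $[0,\ell]$ into
$\lceil\varepsilon N/k\rceil$ equal parts, and cut further at the $s$-values of
the queries charged to $i$. This gives $m_i$ cells of length $O(1/N)$, with
$\sum_im_i\le(1+\varepsilon)N+k$.

{\em Two profiles.}
There are smooth functions $\beta_0\ge0\ge\beta_1$, compactly supported in
$(0,1)$, with
\[
\beta_0''\le1,\qquad\beta_1''\le1,\qquad
\int_0^1(\beta_0-\beta_1)\ge\frac{1-\varepsilon}{8}.
\]
To see this, start from $\frac12\min(y,1-y)^2$ and $-\frac12y(1-y)$ on $[0,1]$,
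extended by zero. Their distributional second derivatives are at most $1$, and
their integrals are $\frac1{24}$ and $-\frac1{12}$. Replace each such function
$\beta$ by $\alpha^2\beta(\frac12+(y-\frac12)/\alpha)$, with $\alpha<1$ close
to $1$, and mollify.

Fix a period $i$. On each cell $[s_0,s_0+\Delta]$, let $\underline a$ be the
minimum of $a$ and put
\[
\Phi_\iota(s)=\underline a\,\Delta^2\,\beta_\iota\big((s-s_0)/\Delta\big)
\qquad(\iota=0,1).
\]
Put $\Phi_\iota=0$ outside $[0,\ell]$, and let $G_i=\Phi_0-\Phi_1\ge0$. Then
\[
\Phi_\iota''\le a,\qquad\Phi_\iota''=O(1),\qquad\Phi_\iota'=O(1/N),\qquad
G_i=O(N^{-2}).
\]
Define $Z_i>0$ on $[0,\ell]$ by
\begin{equation}\label{eq:Z}
VZ_i'=\lambda'Z_i+G_i/Z_i,\qquad Z_1(0)=(d+\varepsilon)/N,\qquad
Z_{i+1}(0)=Z_i(\ell),
\end{equation}
and extend it continuously by constants. Explicitly,
\begin{equation}\label{eq:Zsq}
Z_i(X(t))^2=e^{2\lambda't}
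\Big(Z_i(0)^2+2\int_0^te^{-2\lambda't'}G_i(X(t'))\,dt'\Big).
\end{equation}
So $NZ_i$ lies between two positive constants, and $Z_i'=O(1/N)$. Let
$\varepsilon_0=\frac\varepsilon2\min(1,e^{\lambda'T})$. Fix a constant $b>0$ so
large that $G_i/(bZ_i)\le\varepsilon_0/N$ for all $i$.

{\em The fields.}
Write $G=G_i(s)$ and $Z=Z_i(s)$. Let $\vartheta(s,z)$ be the point of $[0,1]$
nearest to $z/Z+G/(bZ^2)$. Define
\[
F_i=\big(V+(1-\vartheta)\Phi_0'+\vartheta\Phi_1',\ \
\lambda'z-b(z-\vartheta Z)\big),\qquad F_0=\big(V,\ (\lambda'-b)z\big).
\]
Then $F_i-F_0=O(1/N)$. At a query charged to $i$, the quantities $z$, $G$,
$\Phi_0'$, $\Phi_1'$ and $\vartheta$ all vanish. So \eqref{eq:glue} agrees with
the shuttle at every query.

Let $\hat a=a-(1-\vartheta)\Phi_0''-\vartheta\Phi_1''\ge0$. Where
$0<\vartheta<1$, we have $z=O(1/N)$, the second component of $F_i$ is
$\lambda'z+G/Z$, and $\nabla\vartheta=(G'/(bZ^2)+O(1),\,1/Z)$. Almost
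everywhere else, $\nabla\vartheta=0$. In these two cases the Jacobian of $F_i$
is, respectively,
\[
\lambda'I+\begin{pmatrix}-\hat a-\dfrac{G'^2}{bZ^2}&-\dfrac{G'}{Z}\\[2ex]
\dfrac{G'}{Z}&0\end{pmatrix}+O(1/N),
\qquad
\lambda'I+\begin{pmatrix}-\hat a&0\\0&-b\end{pmatrix}+O(1/N).
\]
The two displayed matrices have entries $O(1)$ and nonpositive symmetric parts.
So Lemma~\ref{lem:glue} applies, with a constant $L_0$ independent of $N$, $n$
and the queries.

{\em The trajectory.}
Start at $\xi=w=0$, $\mathbf z=(d/N)\mathbf u$. Since
$\dot z\ge(\lambda'-b)z$, we have $z\ge0$ throughout. In period $i$ let
$\zeta(t)=Z_i(s(t))-z(t)$, so that $\zeta(0)=\varepsilon/N$.

As long as $\zeta\ge\varepsilon_0/N$, the choice of $b$ puts $z/Z+G/(bZ^2)$ in
$[0,1]$. Then $\dot z=\lambda'z+G/Z$. Since $\dot s=V(s)+O(1/N)$, equation
\eqref{eq:Z} gives $\dot\zeta=\lambda'\zeta+O(N^{-2})$ while $0<s<\ell$. By
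Lemma~\ref{lem:glue}, $s$ is within $O(1/N)$ of its reference value. It is thus
outside $(0,\ell)$ for a total time $O(1/N)$, during which
$\dot\zeta=\lambda'\zeta+O(1/N)$. For the same reason, $\zeta$ jumps by
$O(N^{-2})$ at each switching. Hence
\[
\zeta(t)=e^{\lambda't}\varepsilon/N+O(N^{-2}).
\]
For large $N$ this exceeds $\frac32\varepsilon_0/N$, so the condition on
$\zeta$ persists up to time $T$. We conclude that
\[
z(T)=Z_k(\ell)-e^{\lambda'T}\varepsilon/N+O(N^{-2}).
\]
Replacing $\mathbf u$ by $-\mathbf u$ gives a second instance with the same
answers. The two endpoints are $2z(T)$ apart. So the method has final error at
least $z(T)$ on one of them.

{\em The constant.}
Suppose that $X$ crosses a cell in time $\Delta t$. On that cell $a$, $v$ and
$e^{\lambda't}$ vary by factors $1+O(1/N)$. By \eqref{eq:profile}, the cell
contributes at least
\[
(1-O(1/N))(1-\varepsilon)\frac{\eta M'^2}{8\tau}(\Delta t)^3
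\]
to the term $2\int e^{-2\lambda't'}G_i\,dt'$ of \eqref{eq:Zsq}. In period $i$
we have $\sum(\Delta t)^3\ge\tau^3/m_i^2$. With
$W_i=e^{2\lambda'(k-i+1)\tau}$, H\"older's inequality gives
$\sum_iW_i/m_i^2\ge(\sum_iW_i^{1/3})^3/(\sum_im_i)^2$. Therefore
\[
N^2Z_k(\ell)^2\ \ge\ d^2e^{2\lambda'T}
+\frac{1-\varepsilon}{(1+\varepsilon)^2}\,\frac{\eta M'^2\tau^2}{8}
\Big(\sum_{i=1}^ke^{2\lambda'i\tau/3}\Big)^3-O(1/N).
\]
Because $2\lambda\tau\le1$, the parameters $(\lambda',M',\eta,\varepsilon)$ can
be taken arbitrarily close to $(\lambda,M,1,0)$. Then $Nz(T)>c$ for large $N$.
\end{proof}

\section{Consequences for control synthesis}\label{sec:appl}

The procedure of \cite{LDCF} covers a recurrence set $R$ with balls. For each
ball it seeks a pattern whose enclosures stay in $S$ and end in $R$. The
polygon \eqref{eq:scheme} and the radius $\rho$ can serve as these enclosures,
with separate constants for each mode. The radius of Remark~\ref{rem:use} is
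constant on each step and $S$ is convex, so it suffices to test the two end
balls of each step. For fixed $\delta>0$ we have
$\rho(t)=\delta e^{\lambda t}+O(h^2)$. Integration thus enlarges the ball only
at second order, although the fields need not be differentiable.

The lower bounds limit what such a procedure can certify. Take $\delta=0$. A
{\em verifier} has the same access to an instance as a method, and also knows
$R$. It may accept only if $\phi_\pi(T;\tilde x^0)\in R$. The instance has {\em
margin} $r$ if $B(\phi_\pi(T;\tilde x^0),r)\subseteq R$.

\begin{corollary}
Fix $M,\tau,k$ and $\lambda\le1/(2\tau)$.
\begin{enumerate}
\item Let $c>2\Gamma(0)$. For every $L$ and all large $N$, some verifier with
budget $N$ accepts every instance of margin $c/N$.
\item Let $0<c<\Gamma(0)$. For large $L$, then large $N$, and $n\ge N+3$, there
is a two-mode instance of margin $c/N$ that no verifier with budget $N$
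accepts.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, accept if the final ball of Corollary~\ref{cor:upper} lies in $R$.
This ball contains the endpoint and has diameter less than $c/N$. For item 2,
take the shuttle, and let $R$ be the ball of radius $c/N$ around its endpoint.
The proof of Theorem~\ref{th:exact} gives an instance with the same answers
whose endpoint is outside $R$.
\end{proof}

\section{Comparison of results}\label{sec:comp}

Table~\ref{tab} lists the leading terms for contracting modes and long
patterns. For its first row, one step of \cite[Definition 1]{LDCF} sends
$\delta^2$ to $e^{\lambda h}\delta^2+L^2M^2h^3/(3|\lambda|)+O(h^4)$, and we take
the fixed point.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|}
\hline
 & Radius divided by $Mh$\\
\hline
Euler, radius of \cite{LDCF} & $L/(\sqrt3\,|\lambda|)$\\
Euler, logarithmic-norm estimate & $L/(2|\lambda|)$\\
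Scheme \eqref{eq:scheme} &
$\sqrt{\min\{L/12,\,1/(16\tau)\}/|\lambda|}$\\
Lower bound for all methods ($n\ge3$) &
$(1-3\varepsilon)e^{2\lambda\tau}\sqrt{L/(12|\lambda|(1+2L\tau))}$\\
\hline
\end{tabular}
\caption{Leading terms for $\lambda<0$ and $\delta=0$, as $h\to0$ and then
$k\to\infty$. The last row assumes $\varepsilon=(|\lambda|/L)^{1/3}<1/3$.}
\label{tab}
\end{table}

A better analysis of Euler's method cannot close this gap. Identify $\R^2$ with
$\mathbb C$, and take $f(x)=\alpha x$ with $\operatorname{Re}\alpha=\lambda$,
$|\alpha|=L$ and $|x^0|=M/L$. The Euler error at time $t$ is
$\frac12LMh\,te^{\lambda t}+O(h^2)$. At $t=1/\omega$ this is of order
$MhL/\omega$.

The gain also appears at finite step sizes. Take $L=M=\bar M=1$,
$\lambda=-0.01$, $\tau=0.5$ and $h=10^{-3}$. Definition~\ref{def:rho}, with its
remainder, gives $\rho(\tau)\le\delta$ for $\delta=0.0033$. The radius of
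\cite{LDCF} settles near $0.058$.

\section{Final remarks}\label{sec:fr}

Under the hypotheses of Corollary~\ref{cor:law}, the factor $L/\omega$ of the
Euler balls can be replaced by $\sqrt{\min(L,1/\tau)/\omega}$, and this is
optimal up to a constant. Our lower bounds are asymptotic in $N$ for a fixed
pattern length. They apply to methods that see only point values and the
constants $L,\lambda,M$, and so not to methods that exploit a formula for the
field or bounds on higher derivatives.

We have not determined the exact constant for intermediate values of $L\tau$. We
also do not know whether the constant $\Gamma(d)$ is already reached in a fixed
dimension.

\end{document}
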